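# Complexity of incomplete factorizations and ranks of inverse blocks for space–time grids h-refined towards Lipschitz singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$-dimensional hypercubic space–time grids with $N$ unknowns, refined towards a Lipschitz graph of dimension $q<d$, and we allow the direct solver an error $\varepsilon\le 1/N$. Our matrices are local, bounded and coercive in a discrete $H^1$ norm; we show that they include the Galerkin matrices of the heat equation. For $q\ge2$ we construct an incomplete LU factorization that takes $O(N\log^{q(2q-3)/(q-1)}(1/\varepsilon))$ operations. In the worst case over this class, no ordering of diagonal pivots and no dropping rule does better, until the bound reaches the cost of exact elimination. We also determine the worst-case numerical rank of large, well-separated blocks of the inverse. It is of order $\log\log(1/\varepsilon)$ for $q=1$ and $\log^{q-1}(1/\varepsilon)$ for $q\ge2$.

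## 1. Introduction

A time-dependent partial differential equation can be discretized by marching in time or by meshing the whole space–time domain. The second approach lets the grid follow a moving singularity, but it produces one large linear system.

Skotniczny, Paszyńska, Rojas and Paszyński [1] estimated the cost of this system for $d$-dimensional grids refined $r$ times towards a singularity of dimension $q$. For $q\ge1$ there are $N\asymp2^{qr}$ unknowns. Their multi-frontal solver takes $O(N)$ operations for an edge ($q=1$), $O(N^{3/2})$ for a face ($q=2$) and $O(N^2)$ for a hyperface ($q=3$). The last two costs exceed those of time marching by a power of $N$. They leave hierarchical matrices for future work, expecting an additional factor that grows with the dimension.

In this work we determine how far these estimates can be improved by discarding fill, when an error $\varepsilon\le1/N$ is tolerated. We use the fact that every element is a bounded number of steps from a larger element or from the boundary. As long as the large elements are not eliminated, they screen the interactions between the small ones. We balance this screening against nested dissection, and prove that the balance is optimal.

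Our findings, for singularities that are Lipschitz graphs and for the matrix class of Section 2.3, are the following.

- An incomplete factorization costs $O(N\log^2(1/\varepsilon))$ for a face and $O(N\log^{9/2}(1/\varepsilon))$ for a hyperface. Whenever these costs are below those of exact elimination, they are optimal for the class, over all orderings and sparsity patterns. Orderings that end with a plane separator gain nothing in the worst case, once $\varepsilon$ is below a fixed power of $1/N$.
- The worst-case ranks of large, well-separated blocks of the inverse are of order $\log\log(1/\varepsilon)$, $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$ for an edge, a face and a hyperface. None of these orders depends on $d$.

Section 2 reviews earlier work and defines the grids, the matrices and the cost. Section 3 states the results and compares them with time marching, and Section 4 concludes. Appendix A derives decay estimates. Appendices B and C prove the upper and lower bounds for factorizations, and Appendix D treats the ranks.

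## 2. Preliminaries

### 2.1. Literature review and assumptions

Nested dissection is due to George [2]. Hoffman, Martin and Rose [3] proved that its cost has optimal order for exact elimination on regular planar grids.

Incomplete factorizations [4] discard part of the fill. For symmetric elliptic operators and homogeneously distributed points, Schäfer, Sullivan and Owhadi [5] reach error $\varepsilon$ in $O(N\log^{2d}(N/\varepsilon))$ operations. This is the closest earlier result, and our coloured fine-to-coarse elimination and its error analysis follow their ideas. Their theorem covers neither refined grids nor parabolic operators. Even with $d$ replaced by $q$, its exponents would be $4$ and $6$, against our $2$ and $9/2$.

Bebendorf and Hackbusch [6] obtained polylogarithmic ranks for inverses of elliptic finite element matrices. Angleitner, Faustmann and Melenk [7, 8] extended such bounds to graded and exponential meshes. The exponents in these works grow with $d$.

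Our decay estimate adapts the cut-off argument of Målqvist and Peterseim [9]. Our lower bound adapts the shallow bramble argument of Bousquet et al. [10, Theorems 6 and 8]. The geometric input it needs on refined grids is Lemma C.3.

Throughout, $1\le q<d$, $r$ is sufficiently large and arithmetic is exact. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$, $O$ and $\Omega$, are independent of $r$ and $\varepsilon$. They may depend on $d$, the polynomial order $p$, the Lipschitz constant, and the parameters $\lambda,\Lambda,\beta,\delta$ below.

### 2.2. The h-adaptive grid and its graph

Put $M=2^r$ and take the smallest element as the unit of length, so that the domain is $[0,M]^d$. We write its points as $(y,z)\in\mathbb R^q\times\mathbb R^{d-q}$, with time $t=y_1$. The singularity $S$ is the graph of a Lipschitz map
$$\gamma:[0,M]^q\to[M/4,3M/4]^{d-q}.$$
It describes, for example, a point, a curve or a surface travelling at bounded speed.

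Elements meeting $S$ are refined down to side $1$. Other elements are refined only to ensure that touching elements differ by at most one level. A refined cube then lies within a bounded multiple of its side from $S$, while an element of side $H\ge4$ is at distance at least $H/2$ from $S$. Hence the side of an element $K$ satisfies
$$H_K\asymp 1+|z-\gamma(y)|\qquad\text{for }(y,z)\in K.\tag{1}$$

We consider two graphs on this grid.

- In the *finite element graph*, the nodes are the continuous Lagrange basis functions of order $p$, with hanging nodes constrained. Two nodes are adjacent if they live on a common element. Nodes on the spatial boundary or at $t=0$ are Dirichlet nodes.
- In the *element graph*, used in the experiments of [1], the nodes are the elements, adjacent across $(d-1)$-dimensional faces. We attach an extra Dirichlet node to each boundary element.

The non-Dirichlet nodes are the $N$ *unknowns*. For each node $v$ we choose an element on which it lives. Its side is the *size* $H_v$ of the node, and the $y$-part of its centre is the *position* $y_v$. Distances between nodes are distances between their positions in the maximum norm. We have $N\asymp M^q$ and the following properties.

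- **(G1)** A cube of side $s\ge H$ in $\mathbb R^q$ contains $O((s/H)^q)$ nodes of size $H$.
- **(G2)** Adjacent nodes satisfy $H_u\le C_1H_v$ and $\operatorname{dist}(u,v)\le C_1H_v$, where $C_1\ge1$. In particular, degrees are bounded.
- **(G3)** Each unknown $v$ is joined by a path of bounded length to a node $v^+$ that is Dirichlet or has larger size.
- **(G4)** Call a dyadic cube $Q\subset[M/4,3M/4]^q$ of side $1\le\sigma\le c_0M$ *central*. It has a nonempty connected set $\Gamma(Q)$ of unknowns of size $\asymp\sigma$, within distance $O(\sigma)$ of $Q$. The sets $\Gamma(Q)$ and $\Gamma(Q')$ intersect if $Q'$ is a child of $Q$, or has the same side and shares a face with it.

Properties (G1) and (G2) follow from (1), since a basis function lives on boundedly many comparable elements. For (G3), move along the last coordinate axis away from $S$. By (1), after boundedly many elements we reach the boundary or an element larger by any prescribed factor.

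For (G4), take the nodes living on the elements that meet
$$\{(y,\gamma(y)+\tau e):y\in \overline Q,\ \sigma\le\tau\le2\sigma\},$$
where $e$ is the last unit vector. These sets are connected and intersect as required. They meet only elements of side $\asymp\sigma$, which are far from the boundary if $c_0$ is small.

### 2.3. Admissible matrices and the heat equation

Vectors are extended by zero to the Dirichlet nodes. Their *energy* is the following sum over edges:
$$\|x\|_e^2=\sum_{uv}\omega_{uv}(x_u-x_v)^2,\qquad \omega_{uv}=\min(H_u,H_v)^{d-2}.$$
A matrix $A$ is *admissible* if its nonzero off-diagonal entries lie on edges and, for fixed $\lambda,\Lambda>0$,
$$x^TAx\ge\lambda\|x\|_e^2,\qquad|\xi^TAx|\le\Lambda\|\xi\|_e\|x\|_e.\tag{2}$$
We put $D=\operatorname{diag}(H_v^{d-2})$ and $\hat A=D^{-1/2}AD^{-1/2}$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$.

The heat equation has no diffusion in time, but on these grids it is nevertheless uniformly coercive.

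**Proposition 1.** *Let $\kappa$ be a measurable, bounded and uniformly positive definite conductivity. On the finite element graph, the space–time Galerkin matrix of the heat equation* (cf. [11]) *is admissible. In our units this is the matrix of*
$$a(f,g)=\int M^{-1}(\partial_tf)\,g+\kappa\nabla_{\rm sp}f\cdot\nabla_{\rm sp}g,$$
*where $\nabla_{\rm sp}$ is the spatial gradient.*

*Proof.* If $f$ has nodal values $x$, local scaling and inverse inequalities give $\|x\|_e\asymp\|\nabla f\|_{L^2}$, with the full space–time gradient. Boundedness follows from $\|g\|_{L^2}\le M\|\nabla_{\rm sp}g\|_{L^2}$. Since $f$ vanishes at $t=0$, we have $a(f,f)\gtrsim\|\nabla_{\rm sp}f\|_{L^2}^2$. It remains to bound $g=\partial_tf$.

Let $\zeta$ be the last coordinate and $\gamma_*$ the last component of $\gamma$. On almost every line in direction $\zeta$, the function $g$ is continuous, piecewise polynomial and zero at both ends. Thus
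$$\int g^2\,d\zeta=-2\int(\zeta-\gamma_*(y))\,g\,\partial_\zeta g\,d\zeta .$$
The Cauchy–Schwarz inequality, (1) and the inverse inequality in time give
$$\|\partial_tf\|_{L^2}^2\lesssim\sum_KH_K^2\|\partial_t\partial_\zeta f\|_{L^2(K)}^2\lesssim\|\partial_\zeta f\|_{L^2}^2.\qquad\square$$

Lower bounds must exclude accidental cancellation, which we do in two ways.

- An admissible matrix is of *negative type* if $\hat A_{uv}\le-\beta$ for all adjacent unknowns, with $\beta>0$ fixed. An example is the matrix of the energy itself, which on the element graph is a finite volume Laplacian.
- For fixed $\delta\in(0,1]$, a *$\delta$-perturbation* of $A$ adds a little artificial diffusion on edges between unknowns:
$$A'=A+\sum_{uv}\tau_{uv}\,\omega_{uv}(e_u-e_v)(e_u-e_v)^T,\qquad0\le\tau_{uv}\le\delta.$$
If $A$ is admissible, so is $A'$, with $\Lambda+1$ in place of $\Lambda$.

### 2.4. Sparse Gaussian elimination with dropping

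Fix an ordering of the unknowns, the same for rows and columns. An *$\varepsilon$-factorization* of $A$ consists of a lower triangular $L$ and an upper triangular $U$ such that
$$|\xi^T(A-LU)x|\le\varepsilon\|\xi\|_e\|x\|_e\qquad\text{for all }\xi,x.$$
If $\varepsilon\le\lambda/2$, two substitutions then solve any system with matrix $A$ to relative energy error $2\varepsilon/\lambda$.

A *pattern* $\mathcal P$ is a set of matrix positions. It *supports* a factorization if it contains all nonzero positions of $L$ and $U$. Its *work* is the number of triples $(v,u,w)$, with $u$ and $w$ after $v$, such that $(u,v),(v,w),(u,w)\in\mathcal P$. This counts the updates that remain when elimination skips everything outside the pattern.

## 3. Computational complexities of space–time formulations and time-marching schemes

From now on $0<\varepsilon\le1/N$ and $k=\log(1/\varepsilon)$.

### 3.1. Complexity of incomplete factorizations

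A *plane separator* is a set of unknowns $v$, each within $O(H_v)$ of a fixed plane $y_j=M/2$, that contains an end of every edge between unknowns on opposite sides. The basis functions crossed by a dividing plane, as used in [1], are the model.

**Theorem 1.** *Let $2\le q<d$ and*
$$W=N\cdot\min\{2^r,\ k^{q/(q-1)}\}^{2q-3}.$$

*(a) Gaussian elimination, with an ordering and a dropping rule depending only on the grid, $\varepsilon$, $\lambda$ and $\Lambda$, computes an $\varepsilon$-factorization of every admissible matrix in $O(W)$ operations.*

*(b) Let $A$ be admissible, and fix any ordering and any pattern. Suppose that one of the following holds:*

- *$A$ is of negative type and the pattern supports an $\varepsilon$-factorization of $A$;*
- *the pattern supports an $\varepsilon$-factorization of every $\delta$-perturbation of $A$.*

*Then the work is $\Omega(W)$.*

*(c) If in (b) the ordering ends with a plane separator and $\varepsilon\le N^{-C}$ for a sufficiently large constant $C$, then the work is $\Omega(N^{3(q-1)/q})$.*

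In the first case of (b), the ordering and the factors may depend on the entries of $A$ in any way. The second case applies to the heat equation and to patterns that tolerate small changes of the matrix.

When $k^{q/(q-1)}\ge2^r$ we have $W\asymp N^{3(q-1)/q}$. Thus, in this model, the estimates of [1] have optimal order exactly when $k\gtrsim N^{(q-1)/q^2}$.

### 3.2. Ranks of hierarchical matrix blocks

For $y_0\in\mathbb R^q$ let $\rho(v)=\operatorname{dist}(v,y_0)$. For $s\ge2$ define a cluster of unknowns and its far field by
$$X=\{v:\rho(v)\le s\text{ and }H_v\le s\},\qquad Y=\{v:\rho(v)\ge2s\text{ or }H_v>s\}.$$
The *$\varepsilon$-rank* of a matrix is the number of its singular values exceeding $\varepsilon$. Put $\Phi(n)=\log n$ for $q=1$ and $\Phi(n)=n^{q-1}$ for $q\ge2$.

**Theorem 2.** *Let $1\le q<d$ and let $A$ be admissible.*

*(a) The block $\hat A^{-1}[X,Y]$ has $\varepsilon$-rank $O(\Phi(\min\{s,k\}))$.*

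*(b) If $y_0$ is the centre of $[0,M]^q$ and $C\le s\le cM$, then for some $\delta$-perturbation of $A$ this block has $\varepsilon$-rank $\Omega(\Phi(\min\{s,k\}))$.*

A dividing plane in a grid with $j$ refinement levels crosses about $\Phi(2^j)$ unknowns. So the far field behaves as if the grid had only $\log_2\log(1/\varepsilon)$ levels.

### 3.3. Comparison with time marching

Table 1 collects the results.

| Singularity | Exact time marching [1] | Exact space–time [1] | Optimal $\varepsilon$-factorization | Optimal block rank |
|---|---|---|---|---|
| 3D or 4D edge | $O(N\log N)$ | $O(N)$ | no dropping needed | $\Theta(\log k)$ |
| 3D or 4D face | $O(N)$ | $O(N^{3/2})$ | $\Theta(Nk^2)$ | $\Theta(k)$ |
| 4D hyperface | $O(N^{4/3})$ | $O(N^2)$ | $\Theta(Nk^{9/2})$ | $\Theta(k^2)$ |

*Table 1. The last two columns are worst cases over admissible matrices, for $k^{q/(q-1)}\le2^r$ and for $k\le s\le cM$, respectively.*

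For $\varepsilon=1/N$ we have $k\asymp r$. For a face, the ratio between the space–time and time-marching costs then falls from $2^r$ to $r^2$, and Theorem 1(b) shows that dropping cannot reduce it further. For a hyperface the ratio falls from $4^r$ to at most $O(r^{9/2})$, even if time marching is accelerated to linear cost.

## 4. Conclusions

On grids refined towards Lipschitz singularities, the dimension of the singularity determines both the optimal cost of an accurate incomplete factorization and the far-field ranks. At polynomially small error, the space–time factorization costs $N$ times a power of $\log N$, provided that large elements are kept in place of a plane separator.

The lower bound on the work concerns a single factorization with diagonal pivots in the given basis. It does not restrict iterative methods that reuse a crude factorization. Theorem 2 concerns approximability and gives no algorithm for hierarchical inversion. We leave open the range $\varepsilon>1/N$, and lower bounds for a single unperturbed heat matrix.

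## Appendix A. Decay estimates on h-adapted grids

**Lemma A.1.** *There is $C_2\ge C_1$ with the following property. Let $H>0$, let $F$ be a set of unknowns of size at most $H$, and let $x$ vanish at all nodes of size greater than $H$ within distance $C_2H$ of $F$. Then $\sum_{v\in F}H_v^dx_v^2$ is at most $CH^2$ times the energy of the edges with both ends within distance $C_2H$ of $F$.*

*Proof.* Follow the chain $v,v^+,v^{++},\dots$ to the first node that is Dirichlet or has size greater than $H$. Until then, sizes at least double. So the chain and its connecting paths stay within $C_2H$ of $v$, and $x$ vanishes at its end. Summing over the other chain nodes $u$, we obtain
$$x_v^2\le\Big(\sum_uH_u^2\Big)\sum_uH_u^{-2}(x_u-x_{u^+})^2\lesssim H^2\sum_uH_u^{-2}(x_u-x_{u^+})^2 .$$
The nodes $v$ whose chain passes through a given $u$ have size at most $H_u$ and lie within $O(H_u)$ of $u$. By (G1) and $q<d$, they satisfy
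$$\sum_v H_v^d\lesssim\sum_{H'\le H_u}(H_u/H')^q(H')^d\lesssim H_u^d,$$
where $H'$ runs over powers of two. Finally, $H_u^{d-2}(x_u-x_{u^+})^2$ is at most a constant times the energy of the path from $u$ to $u^+$. Each edge lies on boundedly many such paths. $\square$

The case $H=M$, together with bounded degrees, gives
$$\|x\|_e\lesssim|D^{1/2}x|\lesssim M\|x\|_e.\tag{3}$$

Fix $y_0$, and let $\mathcal E_R(x)$ be the energy of the edges having an end with $\rho\le R$.

**Lemma A.2.** *Let $A$ be admissible, $H>0$, $a=C_2H$, $R\ge0$ and $\mathcal I=[R,R+9a]$. Suppose that*

1. *$x_v(Ax)_v=0$ for all unknowns with $\rho(v)<R+9a$;*
2. *$x_v=0$ whenever $H_v>H$ and $\rho(v)$ is within $C_2H_v$ of $\mathcal I$.*

*Then, for a constant $\theta<1$,*
$$\mathcal E_R(x)\le\theta\,\mathcal E_{R+9a}(x),\qquad\sum_{\rho(v)\le R}H_v^{d-2}x_v^2\lesssim M^2\,\mathcal E_{R+9a}(x).$$

*Proof.* We use two piecewise linear functions of $\rho$ with values in $[0,1]$. The function $\eta$ equals $1$ up to $R+4a$ and $0$ from $R+5a$. The function $\chi$ equals $1$ on $[R+3a,R+6a]$ and vanishes outside $(R+2a,R+7a)$.

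Consider an edge $uv$ with $x_v\ne0$ such that the interval between $\rho(u)$ and $\rho(v)$ meets $\mathcal I$. Condition 2 and (G2) imply $H_v\le H$, and hence $|\rho(u)-\rho(v)|\le a$. This has two consequences. First, $\mathcal E_R(x)\le\|\eta x\|_e^2$. Second, $\chi=1$ at both nodes of every nonzero term of $(\eta x)^TA((1-\eta)x)$. Condition 1 now gives
$$\lambda\|\eta x\|_e^2\le(\eta x)^TA(\eta x)=-(\eta x)^TA((1-\eta)x)\le\Lambda\|\chi\eta x\|_e\,\|\chi(1-\eta)x\|_e.$$

Let $\varphi$ be $\chi\eta$ or $\chi(1-\eta)$, and let $F=\{v:\varphi_vx_v\ne0\}$. The nodes of $F$ have size at most $H$, and on an edge with $v\in F$,
$$|\varphi_ux_u-\varphi_vx_v|\le|x_u-x_v|+C(H_v/H)|x_v|.$$
All nodes within distance $a$ of $F$ have $R+a<\rho<R+8a$. So Lemma A.1 applies and yields $\|\varphi x\|_e^2\lesssim\mathcal E_{R+9a}(x)-\mathcal E_R(x)$. Therefore
$$\mathcal E_R(x)\le\|\eta x\|_e^2\le C\big(\mathcal E_{R+9a}(x)-\mathcal E_R(x)\big).$$
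The first claim follows with $\theta=C/(1+C)$. The second follows from (3) applied to $\eta x$. $\square$

**Lemma A.3.** *Let $A$ be admissible and let $E$ be a set of unknowns of size at most $H$. Then*
$$|(\hat A_{EE}^{-1})_{uv}|\lesssim M^2e^{-c\operatorname{dist}(u,v)/H}.$$

*Proof.* Let $x=A_{EE}^{-1}D^{1/2}e_v$, extended by zero. Then $D^{1/2}x$ is column $v$ of $\hat A_{EE}^{-1}$, and (2) and (3) give $\|x\|_e\lesssim M$. By (3), this settles the case $\operatorname{dist}(u,v)<9a$.

Otherwise take $y_0=y_u$. Lemma A.2 applies for $R=0,9a,18a,\dots$ as long as $R+9a\le\operatorname{dist}(u,v)$. Use its second conclusion for $R=0$ and its first conclusion for the other values. $\square$

**Lemma A.4.** *Let $A$ be admissible and let $T$ be the Schur complement of $\hat A_{EE}$ in $\hat A$.*

*(a) We have $\|T\|\lesssim1$ and $x^TTx\gtrsim M^{-2}|x|^2$.*

*(b) If the nodes of $E$ have size at most $H$ and $x$ is supported on nodes of size $H$, then $x^TTx\gtrsim|x|^2$.*

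*(c) If $LU$ is an $\varepsilon$-factorization with $\varepsilon\le\lambda/2$, the corresponding Schur complement $\tilde T$ of $D^{-1/2}LUD^{-1/2}$ satisfies $\|\tilde T-T\|\lesssim\varepsilon$.*

*Proof.* Let $\bar x$ be the extension of $D^{-1/2}x$ with $A\bar x=0$ on $E$. Then $\xi^TTx=\xi'^TA\bar x$ for every extension $\xi'$ of $D^{-1/2}\xi$. Extension by zero and (3) give
$$\lambda\|\bar x\|_e^2\le x^TTx,\qquad|\xi^TTx|\lesssim|\xi|\,\|\bar x\|_e.$$
Hence $\|\bar x\|_e\lesssim|x|$ and $\|T\|\lesssim1$. The lower bound in (a) follows from (3). Part (b) follows from Lemma A.1, applied to $\bar x$ with $F$ the support of $x$.

For (c), both $LU$ and $A^T$ satisfy inequalities of the form (2). Form $\bar x$ using $LU$, and form $\bar\xi$ using $A^T$. Then $\xi^T(\tilde T-T)x=\bar\xi^T(LU-A)\bar x=O(\varepsilon|\xi||x|)$. $\square$

## Appendix B. Upper bound for incomplete factorizations

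We prove Theorem 1(a), working with $\hat A$. Let $n$ be the least power of two with $n\ge C_3k$, where $C_3$ is a large constant. Let $b$ be the least power of two with $b^{q-1}\ge n$, and put $B=nb$. Then
$$B\asymp b^q\asymp k^{q/(q-1)},\qquad B^{q-1}\asymp n^q.$$
Call an unknown *fine* if its size is less than $b$. If $B\ge M$, we instead set $B=M$ and call all unknowns fine.

### B.1. Exact elimination of fine nodes

The *$s$-grid* consists of the hyperplanes $y_i\in s\mathbb Z$, which divide $\mathbb R^q$ into half-open *$s$-cells*. It *cuts* $v$ if it passes within $C_1H_v$ of $y_v$. For a fine node, let $s(v)$ be the largest power of two $s\le B$ whose grid cuts it. We eliminate the fine nodes with $s(v)<B$ exactly, in increasing order of $s(v)$.

Consider a pivot with $s(v)=s$. Neither it nor any earlier node is cut by the $2s$-grid. By (G2), the neighbours of such a node lie in the same $2s$-cell and have size less than $s$. Fill arises only along paths through eliminated nodes. So the row and column of $v$ involve only nodes of size less than $s$ in one $2s$-cell. These are of two kinds:

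- fine nodes cut by the $s$-grid, whose number is $\lesssim\sum_{H<s}(s/H)^{q-1}\lesssim s^{q-1}$;
- nodes that are not fine, whose number is $\lesssim(s/b)^q\lesssim s^{q-1}$.

The first count also bounds the number of pivots with $s(v)=s$ in the cell. The cost of this phase is therefore
$$\lesssim\sum_{s<B}(M/s)^qs^{3(q-1)}\lesssim NB^{2q-3}.$$
The remaining fine nodes form the *skeleton*, with $O(B^{q-1})$ nodes per $B$-cell. If $B=M$, dense elimination completes an exact factorization within the same bound. We now assume $B<M$.

### B.2. Elimination with dropping

We proceed in stages, each with a parameter $H$. The first stage has $H=b$ and eliminates the skeleton. The following stages have $H=b,2b,\dots,M$ and eliminate the unknowns of size $H$.

In each stage we colour the $nH$-cells by the parities of their indices. The stage has $2^q$ steps, each eliminating the pivots in cells of one colour. Write the current matrix as $\hat A+\Delta$, restricted to the remaining nodes. After each step we discard the entries of $\Delta$ between cells that do not touch.

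Call a remaining node *active* if its size is at most $C_1H$. Each cell contains $O(n^q)$ active nodes. Before every step, $\Delta$ joins only active nodes in equal or touching cells. This holds after B.1, and it is preserved by each step and by doubling the cells. Since $n>C_1$, the original entries in pivot rows and columns have the same property.

Consequently, pivots in different cells of one colour are uncoupled, and each pivot costs $O(n^{2q})$ operations. There are $O((M/B)^qn^q+(M/b)^q)=O(N/B)$ pivots after B.1. Their total cost is $O(Nn^{2q}/B)=O(NB^{2q-3})$.

### B.3. Accuracy

Let $T_i$ be the exact Schur complement after step $i$, and let $\tilde T_i$ be the computed one. Let $F_i$ be the matrix discarded in that step, and put $e_i=\|\tilde T_i-T_i\|$, so that $e_0=0$.

Let $\Pi$ retain the blocks between equal or touching cells. Splitting these blocks by their $3^q$ offsets shows that $\Pi$ increases spectral norms by at most the factor $3^q$.

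The eliminated set $E$ consists of nodes of size at most $H$, and
$$(T_i-\hat A)_{uv}=-\hat A_{uE}\hat A_{EE}^{-1}\hat A_{Ev}.$$
If the cells of $u$ and $v$ do not touch, their neighbours in $E$ are at least $(n-2C_1)H$ apart. Lemma A.3 gives
$$\|(I-\Pi)(T_i-\hat A)\|\lesssim NM^2e^{-cn}.$$

By Lemma A.4, we have $\|T_{i-1}\|\lesssim1$, and the symmetric part of its pivot block is at least $\mu_iI$. Here $\mu_i=cM^{-2}$ in the skeleton stage and $\mu_i=c$ afterwards.

Suppose that $e_{i-1}\le\mu_i/2$. The computed pivot block then has symmetric part at least $\mu_iI/2$, so elimination does not break down. The block formula for a Schur complement shows that the error before dropping is $O(\mu_i^{-2}e_{i-1})$. Hence
$$e_i+\|F_i\|\lesssim\mu_i^{-2}e_{i-1}+NM^2e^{-cn}.$$

There are $O(r)$ steps, and only $2^q$ belong to the skeleton stage. By induction, $e_i+\|F_i\|\le N^Ce^{-cn}$, with constants independent of $C_3$. Since $n\ge C_3k\ge C_3\log N$, a large $C_3$ maintains the assumption $e_{i-1}\le\mu_i/2$ throughout.

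The product of the computed factors is $\hat A-\sum_iF_i$, where each $F_i$ is padded with zeros. After undoing the scaling, (3) bounds the energy error by $CM^2\sum_i\|F_i\|$. This is at most $\varepsilon$ for large $C_3$. $\square$

## Appendix C. Lower bounds for every ordering

### C.1. Short paths force fill

**Lemma C.1.** *Let $A$ be admissible. Let a set $F$ of unknowns contain disjoint paths, each with at least one edge and with $\ell$ edges in total. Denote their nodes by $P$, their initial nodes by $P_0$ and their final nodes by $P_1$. Some $\delta$-perturbation $A'$ satisfies*
$$|\det\hat A'[F\setminus P_1,F\setminus P_0]|\ge e^{-C\ell}\det\hat A'[F',F']$$
*for all $F'$ with $F\setminus P\subset F'\subset F$.*

*Proof.* Perturb only the path edges, with weights $\tau_1,\dots,\tau_\ell$. Each edge contributes a matrix of rank one, so the determinant on the left is affine in each weight.

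Consider the vectors $\omega_{uv}^{1/2}D^{-1/2}(e_u-e_v)$ of these edges. Restricted to either $P\setminus P_0$ or $P\setminus P_1$, they form a triangular $\ell\times\ell$ matrix with diagonal entries of modulus $\asymp1$. Hence the coefficient of $\tau_1\cdots\tau_\ell$ has modulus at least $c^\ell\Delta_0$, where
$$\Delta_0=\det\hat A[F\setminus P,F\setminus P]>0.$$
This coefficient, multiplied by $\delta^\ell$, is a signed sum of the $2^\ell$ values of the determinant on $\{0,\delta\}^\ell$. So one of these values has modulus at least $(c\delta/2)^\ell\Delta_0$.

Finally, $\det\hat A'[F',F']/\Delta_0$ is a principal minor of order at most $2\ell$ of a Schur complement of $\hat A'$. It is at most $C^\ell$ by Lemma A.4(a). $\square$

**Lemma C.2.** *Under either hypothesis of Theorem 1(b), there is $\ell_0\asymp k$ with the following property. The pattern contains $(u,v)$ whenever $u=v$, or $u$ and $v$ are joined by a path of at most $\ell_0$ edges whose interior nodes are unknowns preceding both.*

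*Proof.* The diagonal belongs to the pattern because $LU$ is nonsingular. For $u\ne v$, let $E$ consist of the unknowns preceding both. The matrix $\tilde T$ of Lemma A.4(c) is the scaled product of the trailing blocks of $L$ and $U$. Its first index is $u$ or $v$, so $\tilde T_{uv}\ne0$ implies $(u,v)\in\mathcal P$.

By Lemma A.4(c), it now suffices to show that a path with $\ell$ edges gives $|T_{uv}|\ge e^{-C\ell}$, for $A$ or for one of its perturbations.

Under the second hypothesis, this is Lemma C.1 with $F=E\cup\{u,v\}$ and $F'=E$.

Under the first hypothesis, write $\hat A_{EE}=\alpha I-G$, where $\alpha$ is a constant and $G$ is entrywise nonnegative. The eigenvalues of $\hat A_{EE}$ have positive real parts, so the Perron root of $G$ is less than $\alpha$. Thus
$$-T_{uv}=-\hat A_{uv}+\sum_{j\ge0}\alpha^{-j-1}\hat A_{uE}G^j\hat A_{Ev}.$$
All terms are nonnegative, and the path contributes at least $\alpha(\beta/\alpha)^\ell$. $\square$

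### C.2. Short paths survive the removal of nodes

For a dyadic cube $Q\subset\mathbb R^q$ of side $s$, let $\mathcal T(Q)$ be the graph of its dyadic subcubes of side at least $1$. Edges join parents to children, and cubes of equal side that share a face.

**Lemma C.3.** *Let $q\ge2$, and let $n\le s$ be a power of two with $s^{q-1}\le n^q$. If $Z$ is a set of at most $s^{q-1}/(8q)$ vertices, then some ball of radius $6qn$ in $\mathcal T(Q)-Z$ contains more than half of the unit cubes.*

*Proof.* Put $b=s/n$, so that $b^{q-1}\le n$. We use only cubes of side at most $b$. Such a cube is *blocked* if it contains a member of $Z$, possibly itself. All descendants of an unblocked cube lie outside $Z$.

A *row* is a line of $s$ unit cubes parallel to an axis. There are $s^{q-1}$ rows in each direction, and a cube of side $\sigma$ meets $\sigma^{q-1}$ of them. In one direction, the number of incidences between rows and blocked cubes is thus at most $2b^{q-1}|Z|\le2n|Z|$.

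Call a row *good* if it meets at most $n$ blocked cubes and contains no unit cube of $Z$. In each direction, the fraction of rows that are not good is at most $3/(8q)$.

The maximal unblocked cubes meeting a good row partition it. There are at most $2n$ of them: start from $n$ cubes of side $b$, and replace each blocked cube by its two children along the row.

Let two consecutive maximal cubes have sides $\sigma\ge\sigma'$. We join them by descending in the larger one along their common face, and crossing at side $\sigma'$. The descent has $\log_2(\sigma/\sigma')$ steps. Charge these steps to the ancestors of the smaller cube with sides in $(\sigma',\sigma]$. These ancestors are blocked and have a face on the common hyperplane. So each blocked cube is charged at most twice.

All maximal cubes therefore lie on a walk of length at most $4n$. A unit cube reaches its maximal cube in at most $\log_2b\le n$ steps. Hence any two unit cubes of a good row are within distance $6n$ in $\mathcal T(Q)-Z$.

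Choose two unit cubes independently and uniformly, and pass from one to the other by changing one coordinate at a time. Each of the $q$ rows used is uniformly distributed in its direction. They are all good with probability at least $5/8$. Averaging over the first cube proves the lemma. $\square$

### C.3. Proof of Theorem 1(b)

Let $n$ be a power of two comparable to a sufficiently small multiple of $\ell_0$. Let $s$ be the largest power of two with $s\le c_0M$ and $s^{q-1}\le n^q$. If $n>s$, replace $n$ by $s$. Then $s\asymp\min\{M,k^{q/(q-1)}\}$.

Fix a central cube $Q$ of side $s$. Consider each connected subgraph of $\mathcal T(Q)$ that has radius at most $6qn$ and contains more than half of the unit cubes. Take the union of the sets $\Gamma$ of its vertices, and let $\mathcal B$ be the family of these unions.

Any two members of $\mathcal B$ intersect. By (G1) and (G4), each induces a connected graph of diameter $O(n)\le\ell_0/4$. Moreover, a node belongs to boundedly many sets $\Gamma$. Lemma C.3 therefore shows that any set meeting all members has at least $m$ nodes, where $m\asymp s^{q-1}$.

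List in elimination order the nodes $v_1,v_2,\dots$ that are last in some member. They meet all members, so there are at least $m$ of them. Let $V_i$ consist of the nodes after $v_i$ that are joined to it by a path of at most $\ell_0/2$ edges with interior preceding $v_i$.

We claim that $\{v_1,\dots,v_i\}\cup V_i$ meets all members. A member avoiding $v_1,\dots,v_i$ has its last node after $v_i$. Walk from $v_i$ to this member, inside a member in which $v_i$ is last. Then continue inside the new member to its last node. The walk can be chosen with at most $\ell_0/2$ edges. Its first node later than $v_i$ belongs to both the new member and $V_i$. This proves the claim, and hence
$$|V_i|\ge m-i.$$

For $u,w\in V_i$, Lemma C.2 places $(u,v_i)$, $(v_i,w)$ and $(u,w)$ in the pattern. For the last position we concatenate the two paths at $v_i$. So $Q$ accounts for at least $\sum_{i\le m}(m-i)^2\gtrsim s^{3(q-1)}$ triples.

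There are $\asymp(M/s)^q$ central cubes of side $s$. Each pivot $v_i$ is within $O(s)$ of its cube, so each triple is counted boundedly many times. The work is $\gtrsim Ns^{2q-3}\asymp W$. $\square$

### C.4. Proof of Theorem 1(c)

Let $Z$ be the plane separator. For a large constant $C'$, call a central cube of side $\sigma$ *remote* if it is at least $C'\sigma$ from the plane. Its set $\Gamma$ then avoids $Z$.

Any two remote unit cubes on the same side of the plane, at bounded distance from it, are joined through $O(r)$ remote cubes. To see this, alternate a bounded number of steps away from the plane with a step to the parent. When the side is a small multiple of $M$, the two chains can be joined in boundedly many steps.

Now take the $\asymp M^{q-1}$ rows of central unit cubes that cross the plane orthogonally, truncated to bounded length so that they end in remote cubes. A fixed fraction of them have pairwise disjoint unions of sets $\Gamma$. In each such union, walk from the end on a chosen side to the first node of $Z$.

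We obtain $\gtrsim M^{q-1}$ distinct nodes of $Z$. Any two of them are joined by a path of length $O(r)$ with interior outside $Z$. If $\varepsilon\le N^{-C}$, this length is at most $\ell_0$. By Lemma C.2 these nodes span a dense block of the pattern, whose work is $\gtrsim M^{3(q-1)}\asymp N^{3(q-1)/q}$. $\square$

## Appendix D. Ranks of blocks of the inverse

### D.1. Proof of Theorem 2(a)

For $f$ supported on $Y$, put $x=A^{-1}D^{1/2}f$. Then $D^{1/2}x=\hat A^{-1}f$, and this vector has norm $O(M^2|f|)$ by Lemma A.4(a) with $E=\emptyset$. We impose $O(\Phi(\min\{s,k\}))$ linear conditions on $f$ that make its restriction to $X$ at most $\varepsilon|f|$ in norm. The min–max principle then gives the result.

By (G1) and (G2), the unknowns outside $Y$ have $O(1)$ neighbours of size greater than $s$ in total. Require $x$ to vanish at these neighbours. Let $x'$ be obtained from $x$ by setting to zero all entries at nodes of size greater than $s$. Then $x'_v(Ax')_v=0$ for $\rho(v)<2s$, and $\|x'\|_e\lesssim M^2|f|$.

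Let $m=\lceil Ck\rceil$. Divide $[s,2s]$ into $m+1$ intervals of equal length $9a$, and put $H=a/C_2$. For one interval, condition 2 of Lemma A.2 consists of at most $J$ linear conditions, where we can take
$$1\le J\lesssim\sum_{\max(1,H)\le H'\le s}(s/H')^{q-1}\lesssim\Phi(\min\{s,k\}).$$

Imposing these conditions for every interval would lose a factor $m$. We avoid this with Horn's inequality [12]: for linear maps between Euclidean spaces, with singular values in decreasing order,
$$\prod_{j\le l}\sigma_j(PP')\le\prod_{j\le l}\sigma_j(P)\,\sigma_j(P').$$

The functions $f\mapsto\mathcal E_{s+9ai}(x')^{1/2}$, for $1\le i\le m+1$, are Euclidean seminorms increasing with $i$. After quotienting by their kernels, the identity induces a contraction $P_i$ from space $i+1$ to space $i$. Lemma A.2 gives $\sigma_{J+1}(P_i)\le\theta^{1/2}$. Hence
$$\sigma_{2J}(P_1\cdots P_m)^{2J}\le\prod_{i\le m}\ \prod_{j\le2J}\sigma_j(P_i)\le\theta^{mJ/2}.$$
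So $2J$ conditions suffice for $\mathcal E_{s+9a}(x')\le\theta^{m/2}\mathcal E_{2s}(x')$.

We also impose the $J$ conditions of the innermost interval. The second conclusion of Lemma A.2 then gives
$$|(\hat A^{-1}f)_X|^2\lesssim M^6\theta^{m/2}|f|^2.$$
Since $k\ge\log N$, the left side is at most $\varepsilon^2|f|^2$ when the constant in $m$ is large. We have used $3J+O(1)$ conditions. $\square$

### D.2. Proof of Theorem 2(b)

Let $n=\min\{s,c_1k\}$, with $c_1$ small. Consider a row of central cubes of side $\sigma\le s/C$ that starts within distance $s/2$ of $y_0$ and runs in direction $y_1$ to distance $3s$. By (G4), its sets $\Gamma$ contain a path from $X$ to $Y$ with $O(s/\sigma)$ edges.

For $q\ge2$, take rows of side $\sigma\asymp s/n$, spaced a large multiple of $\sigma$ apart. For $q=1$, take one row for each $\sigma$ in a geometric sequence with large ratio between $s/n$ and $s/C$. In both cases we obtain $J\gtrsim\Phi(n)$ disjoint paths, each with $O(n)$ edges.

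Apply Lemma C.1 with $F=F'$ equal to the set of all unknowns. By Jacobi's identity for complementary minors, some perturbation satisfies
$$\big|\det\big((\hat A')^{-1}[P_0,P_1]\big)\big|\ge e^{-CnJ}.$$

The singular values of this $J\times J$ submatrix are bounded by those of the block $(\hat A')^{-1}[X,Y]$. They are all at most $CM^2\le C\varepsilon^{-2}$. If the block had $\varepsilon$-rank less than $J/4$, the determinant would have modulus at most
$$(C\varepsilon^{-2})^{J/4}\,\varepsilon^{3J/4}\le(Ce^{-k/4})^J.$$
For small $c_1$ and large $r$ this is a contradiction. The rank is therefore at least $J/4\gtrsim\Phi(\min\{s,k\})$. $\square$

## References

[1] M. Skotniczny, A. Paszyńska, S. Rojas, M. Paszyński, Complexity of direct and iterative solvers on space-time formulations versus time-marching schemes for h-refined grids towards singularities, arXiv:2110.05804.

[2] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973).

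[3] A. J. Hoffman, M. S. Martin, D. J. Rose, Complexity bounds for regular finite difference and finite element grids, SIAM J. Numer. Anal. 10 (1973).

[4] J. A. Meijerink, H. A. van der Vorst, An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix, Math. Comp. 31 (1977).

[5] F. Schäfer, T. J. Sullivan, H. Owhadi, Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity, arXiv:1706.02205.

[6] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003).

[7] N. Angleitner, M. Faustmann, J. M. Melenk, Approximating inverse FEM matrices on non-uniform meshes with $\mathcal H$-matrices, arXiv:2005.04999.

[8] N. Angleitner, M. Faustmann, J. M. Melenk, Exponential meshes and $\mathcal H$-matrices, arXiv:2203.09925.

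[9] A. Målqvist, D. Peterseim, Localization of elliptic multiscale problems, Math. Comp. 83 (2014).

[10] N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, P. Micek, Shallow brambles, arXiv:2502.04177.

[11] O. Steinbach, Space-time finite element methods for parabolic problems, Comput. Methods Appl. Math. 15 (2015).

[12] A. Horn, On the singular values of a product of completely continuous operators, Proc. Natl. Acad. Sci. USA 36 (1950).
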